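\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\DP}{DP}

\title{Minimally unsatisfiable subsets of CNFs\\ with bounded maximal deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimally unsatisfiable subsets (MUSs) of a CNF in terms of its maximal deficiency $k \ge 1$, the largest excess of clauses over variables in a subformula.
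First we show that there are at most $2^{O(k \log^2 k)}$ MUSs, however large the formula is, while $2^{k-1}$ are possible.
At most $4^{k-1}$ of the MUSs have deficiency one.
Then we decide minimal unsatisfiability of CNFs of deficiency $k$ and length $\ell$ by one bipartite matching computation plus time $O(2^k \ell \log \ell)$; the previous bound was $O(2^k n^4)$ for $n$ variables.
Finally we list all MUSs in time $\ell^{1+o(1)}$, for every fixed maximal deficiency.
The algorithms rest on an implementation of singular DP-reduction which never writes down a resolvent.

Whether $2^{k-1}$ is the exact maximum number of MUSs remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The minimally unsatisfiable subsets (MUSs) of a CNF are the irredundant explanations of its unsatisfiability.
Listing them is a standard task in diagnosis and verification; see \cite{LPMM16} for the practical side.
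In general there are exponentially many, and already the recognition of minimally unsatisfiable CNFs (MUs) is $D^P$-complete \cite{PW88}.
So one looks for classes of formulas whose MUSs can be understood completely.

One way is to restrict the clauses.
The MUSs of Horn CNFs can be listed with polynomial delay \cite{PS10}.
For 2-CNFs, Kullmann and Clewer \cite{KC26} recognise MUs in linear time, and list the MUSs containing a unit-clause in incremental polynomial time.
They measure how simple an MUS is by its \emph{deficiency}, the number of clauses minus the number of variables.
Bounding the deficiency of the MUS sought does not by itself give tractability, since the existence of an MUS of deficiency one is NP-complete already for 2-CNFs (see \cite[Section 5]{KC26}).

In this paper the clauses are arbitrary, and the parameter is the \emph{maximal deficiency} $k$ of the input, the largest deficiency of a subformula.
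For an MU this is just its deficiency, which is at least one \cite{AL86}.
MUs of deficiency one were recognised in quadratic time in \cite{DDK98}, and those of deficiency two in polynomial time in \cite{KB00}.
Polynomial time for every fixed $k$ was obtained in \cite{Kul00,FKS02}.
Szeider \cite{Sze04} then decided satisfiability in time $O(2^k n^3)$ and minimal unsatisfiability in time $O(2^k n^4)$, for $n$ variables; these are the best earlier bounds known to us.
The matching methods of these papers also bound the number of MUSs of a formula with $c$ clauses by $c^{O(k)}$, and allow them to be listed in polynomial time for fixed $k$.
We are not aware of an earlier bound on this number which depends on $k$ alone.
Note that $k$ bounds neither the size of the formula nor the size of its MUSs.

The linear-time algorithm of \cite{KC26} uses \emph{checked singular DP-reduction}.
It eliminates variables which occur only once in one sign, and tests in each step that no tautological or repeated clause arises.
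This is fast because the clause-lengths and the literal-degrees stay bounded.
For general formulas the clauses grow, and \cite[Question 4.3]{KC26} asks whether the resulting cubic bound can be improved.
We show that the reduction itself needs only near-linear time if its result is stored in compressed form, while the checks are at least as hard as triangle detection.
Our algorithms therefore keep tautological and repeated clauses, and test minimality only at the end.

Our results are as follows, where $k \ge 1$ is the maximal deficiency and $\ell$ the length of the input.
\begin{enumerate}
\item Section \ref{sec:count} counts MUSs.
The main result is Theorem \ref{thm:count}: there are at most $2^{O(k \log^2 k)}$ of them.
Example \ref{exp:lower} has $2^{k-1}$, so the exponent is optimal up to a factor $O(\log^2 k)$.
For the MUSs of deficiency one, Theorem \ref{thm:def1} gives the bound $4^{k-1}$.
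\item Section \ref{sec:labels} describes all unsatisfiable subsets at once.
By Theorem \ref{thm:labels} there are at most $2^{k-1}$ fixed subsets, such that the unsatisfiability of any subset depends only on which of them it contains.
\item Section \ref{sec:sdp} treats singular DP-reduction.
Theorem \ref{thm:sdp} performs the unchecked reduction in time $O(\ell \log \ell)$, in compressed form, for matching-lean inputs (these include all MUs).
Theorem \ref{thm:triangle} reduces triangle detection to the checked reduction.
\item Section \ref{sec:alg} draws the algorithmic consequences.
After one bipartite matching computation, we decide satisfiability and minimal unsatisfiability, and find an MUS if there is one, in time $O(2^k \ell \log \ell)$ (Theorem \ref{thm:decide}).
Listing all MUSs takes additional time $2^{O(k^2)} \ell$ (Theorem \ref{thm:enum}).
For fixed $k$ the total time is $\ell^{1+o(1)}$.
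\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

We write $\log t$ for $\max(1, \log_2 t)$.
Running times refer to the random-access model, with the variables numbered consecutively.
By $\tau(\ell)$ we denote the time for computing a maximum matching in a bipartite graph with $O(\ell)$ vertices and edges.
We have $\tau(\ell) \le \ell^{1+o(1)}$ by the maximum-flow algorithm of \cite{CKL22} and its deterministic version \cite{BCK23}.

\subsection{Clause-sets}

We mostly follow the notation of \cite{KC26}.
The complement of a literal $x$ is $\ol x$.
A clause is a finite set of literals without a clash (a pair $x, \ol x$), and a clause-set $F$ is a finite set of clauses.
Its set of variables is $\var(F)$.
We use the following measures:
\begin{itemize}
\item $n(F) := |\var(F)|$ and $c(F) := |F|$;
\item the length $\ell(F) := c(F) + \sum_{C \in F} |C|$;
\item the deficiency $\delta(F) := c(F) - n(F)$;
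\item the maximal deficiency $\delta^*(F) := \max_{S \sse F} \delta(S) \ge 0$.
\end{itemize}
The degree of a literal is the number of clauses containing it.
A model is a satisfying assignment to all variables under consideration.
An MU is an unsatisfiable clause-set whose proper subsets are all satisfiable, and an MUS of $F$ is an MU contained in $F$.

\subsection{Families}

A \textbf{family} $G$ consists of finitely many finite sets $G_r$ of literals, distinguished by their indices $r$.
We call these sets clauses too, although they may contain clashes and may be equal.
All notions above carry over, with clauses counted by their indices.
A minimally unsatisfiable family has no clashes and no repetitions, and so it is an ordinary MU.

We identify a subfamily with its set of indices, and regard a clause-set $F$ as a family indexed by itself.
All operations keep the indices of the surviving clauses.
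So if $G$ is derived from $F$ and $S \sse F$, then $S \cap G$ is the subfamily of $G$ with indices in $S$.
Besides passing to subfamilies we use two operations.
\begin{itemize}
\item The \textbf{restriction} $G|x$ makes the literal $x$ true.
The clauses containing $x$ are removed, and $\ol x$ is deleted from the others.
\item Suppose that $x$ occurs only in the clause $G_r$, and that $\ol x \notin G_r$.
Then $r$ is the \textbf{main clause}, and the clauses containing $\ol x$ are the \textbf{side clauses}.
The \textbf{singular DP-reduction} $\DP_x(G)$ removes $r$, and replaces every side clause $G_s$ by $(G_s \cup G_r) \sm \{x, \ol x\}$.
As usual for variable elimination, $\DP_x(G)$ is satisfiable iff $G$ is.
\end{itemize}

\section{Review of matchings and deficiency}
\label{sec:review}

For clause-sets the facts in this section are known; see \cite{Kul00,FKS02,Sze04} and \cite[Sections 1.9 and 1.11]{Kul11}.
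We need them for families, and include the short proofs.

A \textbf{matching} of a family $G$ pairs distinct clauses with distinct variables occurring in them.
Let $U$ be the set of unmatched clauses.
For a subfamily $H$ let $\partial H$ be the set of those variables of $H$ which are not matched to a clause of $H$.
The other variables of $H$ correspond to the matched clauses of $H$, and so
\begin{equation}\label{eq:def}
  \delta(H) = |H \cap U| - |\partial H|.
\end{equation}
We call $G$ \textbf{matching-lean} if $\delta(H) < \delta(G)$ for every proper subfamily $H$.
A nonempty matching-lean family has deficiency at least $1$.

\begin{lemma}\label{lem:kernel}
Every family $G$ has a least subfamily of deficiency $\delta^*(G)$, its \textbf{kernel} $\ker G$, which is matching-lean.
\begin{enumerate}
\item A maximum matching leaves $\delta^*(G)$ clauses unmatched, and matches every variable of $\ker G$ to a clause of $\ker G$.
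The kernel consists of the clauses reachable from the unmatched clauses by alternating paths.
\item Every assignment to $\var(\ker G)$ extends to an assignment satisfying $G \sm \ker G$.
So a subfamily $H$ is satisfiable iff $H \cap \ker G$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a maximum matching, and let $K$ be the set of reachable clauses.
There is no augmenting path, so $\partial K = \es$ and $\delta(K) = |U|$.
By \eqref{eq:def} every subfamily $H$ has $\delta(H) \le |U|$.
Equality means $U \sse H$ and $\partial H = \es$, which implies $K \sse H$.
The clauses outside $K$ are matched to distinct variables outside $\var(K)$, and can be satisfied by these.
\end{proof}

Thus every MUS lies in the kernel, and every MU is matching-lean, with deficiency at least $1$.
We also use the following theorem of Davydov, Davydova and Kleine B\"uning.

\begin{theorem}[\cite{DDK98}]\label{thm:ddk}
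Every MU of deficiency $1$ with at least one variable has a variable both of whose literals have degree $1$.
\end{theorem}

For $V \sse \var(G)$ let $\Gamma(V)$ be the set of clauses of $G$ containing a variable of $V$.
We call $V$ \textbf{tight} if $|\Gamma(V)| = |V| + 1$; then $V \ne \es$.

\begin{lemma}\label{lem:tight}
A family $G$ is matching-lean iff $|\Gamma(V)| \ge |V| + 1$ for all nonempty $V \sse \var(G)$.
In this case the following holds.
\begin{enumerate}
\item\label{t:max} The maximal tight sets are pairwise disjoint.
\item\label{t:all} If $V$ is tight, then every matching-lean subfamily which meets $\Gamma(V)$ contains $\Gamma(V)$.
\item\label{t:split} Let $x$ be a literal of degree at least $2$ with $\delta^*(G|x) \ge \delta(G)$.
Then the clauses of $G$ whose indices are not in $\ker(G|x)$ form the set $\Gamma(V)$ for a tight $V$.
In particular $\Gamma(V)$ includes all clauses containing $x$.
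\item\label{t:sat} If no literal has degree $1$ and $V$ is tight, then some assignment to $V$ satisfies $\Gamma(V)$.
\item\label{t:dp} Whenever $\DP_x(G)$ is defined, there is a side clause, and $\DP_x(G)$ is matching-lean of deficiency $\delta(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $G$ is matching-lean and $V \ne \es$, then $\delta(G) > \delta(G \sm \Gamma(V)) \ge \delta(G) - |\Gamma(V)| + |V|$.
Conversely, let $H$ be a proper subfamily and $V := \var(G) \sm \var(H)$.
Then $G \sm H$ is nonempty and includes $\Gamma(V)$.
So it has more than $|V|$ clauses, that is, $\delta(H) < \delta(G)$.

For Part \ref{t:max}, the function $|\Gamma(V)| - |V|$ is submodular, and at least $1$ on nonempty sets.
So the union of two intersecting tight sets is tight.

For Part \ref{t:all} let $H$ be the subfamily, and put $V' := V \cap \var(H) \ne \es$ and $V'' := V \sm V'$.
At least $|V'|+1$ clauses of $\Gamma(V)$ lie in $H$.
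If $V'' \ne \es$, then at least $|V''|+1$ clauses of $\Gamma(V)$ lie outside $H$, which is too many.
So $V' = V$ and $\Gamma(V) \sse H$.

For Part \ref{t:split} let $H$ be the subfamily of $G$ with the indices of $\ker(G|x)$.
It misses at least two clauses.
From $\delta(G) \le \delta(H|x) \le \delta(H) + 1 \le \delta(G)$ we get $\delta(H) = \delta(G) - 1$.
For $V := \var(G) \sm \var(H)$ this says $|G \sm H| = |V|+1$.
So $V \ne \es$, and the inclusion $\Gamma(V) \sse G \sm H$ is an equality.

For Part \ref{t:sat} delete from the clauses of $\Gamma(V)$ all literals whose variables are outside $V$.
The resulting family $J$ has deficiency $1$, is matching-lean by the first assertion, and has no literal of degree $1$.
A minimally unsatisfiable subfamily of $J$ would have positive deficiency, and so be equal to $J$, contradicting Theorem \ref{thm:ddk}.
Thus $J$ is satisfiable.

For Part \ref{t:dp} let $v$ be the variable of $x$, and $r$ the main clause.
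As $|\Gamma(\{v\})| \ge 2$, there is a side clause.
So exactly one clause and one variable disappear.
Consider a nonempty set $V$ of remaining variables.
If $r \notin \Gamma(V)$, then $\Gamma(V)$ is unchanged.
Otherwise it becomes $\Gamma(V \cup \{v\}) \sm \{r\}$.
In both cases it has more than $|V|$ elements.
\end{proof}

\section{Counting MUSs}
\label{sec:count}

\begin{theorem}\label{thm:count}
A clause-set of maximal deficiency $k \ge 1$ has at most $2^{O(k \log^2 k)}$ MUSs.
\end{theorem}

\begin{example}\label{exp:lower}
Take the clause $\{\ol{y_1}, \dots, \ol{y_{k-1}}\}$, and for $1 \le i < k$ the clauses $\{y_i\}$, $\{z_i\}$, $\{\ol{z_i}, y_i\}$.
The deficiency is $k$ and all variables can be matched, so the maximal deficiency is $k$.
An MUS contains the first clause, and for each $i$ either $\{y_i\}$ or the two clauses with the variable $z_i$.
So there are $2^{k-1}$ MUSs, all of deficiency $1$.
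\end{example}

For the proof of Theorem \ref{thm:count} we may pass to the kernel.
So in Subsections \ref{sec:cut} to \ref{sec:chains} let $F$ be a matching-lean clause-set of deficiency $k \ge 1$.
Fix a maximum matching.
It gives every variable $v$ a clause $\mu(v)$, and leaves a set $U$ of $k$ clauses unmatched.
After flipping signs, $\mu(v)$ contains the positive literal $v$.

\subsection{Cut variables}
\label{sec:cut}

\begin{definition}
A \textbf{cut variable} is a variable $v$ with $v \in \partial M$ for some MUS $M$ of $F$; that is, $v \in \var(M)$ and $\mu(v) \notin M$.
For an MUS $M$ let $D(M) := (U \sm M) \cup \mu(\partial M)$.
\end{definition}

\begin{lemma}\label{lem:code}
Every MUS $M$ of $F$ fulfils $|D(M)| = k - \delta(M) \le k-1$ and $M = \ker(F \sm D(M))$.
\end{lemma}
\begin{proof}
The size is given by \eqref{eq:def}.
Every clause of $F \sm D(M)$ outside $M$ has the form $\mu(w)$ with $w \notin \var(M)$.
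So a maximum matching of $M$ extends to a matching of $F \sm D(M)$ with only $\delta(M)$ unmatched clauses.
Hence $M$ has maximal deficiency in $F \sm D(M)$, and contains the kernel.
Being matching-lean, it is the kernel.
\end{proof}

If there are $t$ cut variables, then there are thus at most $(k+t+1)^{k-1}$ MUSs.
So Theorem \ref{thm:count} follows from the next theorem.

\begin{theorem}\label{thm:cut}
There are at most $2^{O(\log^2 k)}$ cut variables.
\end{theorem}

For every cut variable $v$ fix an MUS $M_v$ with $v \in \partial M_v$.
An MU has no pure literals, so we can fix a clause $E_v \in M_v$ containing the positive literal $v$.
The set $S_v := M_v \sm \{E_v\}$ is satisfiable.

The plan is to use cut variables for assignments which lower the deficiency, something that can happen only $k-1$ times.
A cut variable $v$ can be used as long as $S_v$ stays satisfiable under the assignments made before.
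Subsection \ref{sec:lower} makes this precise for two kinds of sequences.
Subsection \ref{sec:chains} finds a long sequence of one of the two kinds in every large set of cut variables.

\subsection{Two ways of lowering the deficiency}
\label{sec:lower}

\begin{definition}\label{def:seq}
A \textbf{chain} is a sequence $(w_0, \dots, w_r)$ of distinct variables with $\ol{w_{j+1}} \in \mu(w_j)$ for all $j < r$.
It is a \textbf{blocked chain} for the cut variable $v$ if $w_0 = v$ and no model of $S_v$ makes all of $w_1, \dots, w_r$ true.
Consider a sequence $v_1, \dots, v_L$ of distinct cut variables.
\begin{itemize}
\item It is a \textbf{1-sequence} if every $S_{v_q}$ has a model making $v_1, \dots, v_{q-1}$ true.
\item It is a \textbf{0-sequence} if there are pairwise disjoint blocked chains $P_1, \dots, P_L$ for $v_1, \dots, v_L$, such that every $S_{v_q}$ has a model making all variables of $P_1, \dots, P_{q-1}$ false.
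\end{itemize}
\end{definition}

\begin{lemma}\label{lem:seq}
Every 1-sequence has fewer than $2k^2$ members, and every 0-sequence has fewer than $6k^2$ members.
\end{lemma}
\begin{proof}
Otherwise we obtain $k$ consecutive groups, each of $2k$ members for a 1-sequence, and each of $6k$ members for a 0-sequence.
Starting with $G^0 := F$, we shall find literals $x_1, \dots, x_k$ such that $x_{i+1}$ occurs in $G^i$ and
\[
  G^{i+1} := \ker(G^i | x_{i+1}) \quad\text{fulfils}\quad \delta(G^{i+1}) < \delta(G^i).
\]
For a 1-sequence, $x_{i+1}$ will be a member of group $i+1$.
For a 0-sequence, it will be the complement of a variable on the blocked chain of such a member.

By Lemma \ref{lem:kernel} and induction, every assignment to $\var(G^i)$ extends to an assignment which makes $x_1, \dots, x_i$ true and satisfies all clauses of $F$ whose indices are not in $G^i$.
Hence for all $S \sse F$:
\begin{equation}\label{eq:ext}
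  \text{every assignment to $\var(G^i)$ satisfying $S \cap G^i$ extends to a model of $S$.}
\end{equation}
As $F$ is unsatisfiable, so is every $G^i$, and thus $\delta(G^i) \ge 1$.
For $i = k$ this is the desired contradiction.

It remains to find $x_{i+1}$ for $i < k$.
Write $G := G^i$; tight sets and $\Gamma$ now refer to $G$.
Let $B$ be the set of variables $w$ of $G$ with $\mu(w) \notin G$.
The matching which $\mu$ induces on $G$ leaves at most $k+i$ clauses unmatched, namely clauses of $U$ and clauses $\mu(w)$ with $w$ already assigned.
So \eqref{eq:def} yields
\[
  |B| \le k + i - 1 \le 2k-2.
\]

Consider a member $v$ of group $i+1$.
It has not been assigned, and for a 0-sequence the same holds for all variables of its blocked chain.
Some model of $S_v$ makes $x_1, \dots, x_i$ true, so $S_v \cap G$ is satisfiable.
On the other hand $M_v \cap G$ is unsatisfiable by \eqref{eq:ext}.
So $G$ has a minimally unsatisfiable subfamily which contains $E_v$ but not $\mu(v)$.
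In particular $v \in \var(G)$, and Lemma \ref{lem:tight}(\ref{t:all}) shows:
\begin{equation}\label{eq:sep}
  \text{there is no tight set $V$ with $E_v, \mu(v) \in \Gamma(V)$.}
\end{equation}

\emph{The case of a 1-sequence.}
Choose a member $v \notin B$ of the group.
The literal $v$ occurs in the two clauses $E_v, \mu(v)$ of $G$.
By \eqref{eq:sep} and Lemma \ref{lem:tight}(\ref{t:split}) we have $\delta^*(G|v) < \delta(G)$, and we take $x_{i+1} := v$.

\emph{The case of a 0-sequence.}
Call a variable $w$ \emph{exceptional} if $w \in B$, or if there is a maximal tight set $V$ with $V \cap B \ne \es$, $w \notin V$ and $\mu(w) \in \Gamma(V)$.
For such a $V$, exactly $|V \sm B|$ clauses of $\Gamma(V)$ lie in $\mu(V)$, which leaves $|V \cap B| + 1 \le 2|V \cap B|$ others.
The maximal tight sets are disjoint, so there are at most $3|B| < 6k$ exceptional variables.
Choose a member $v$ of the group whose blocked chain $(w_0, \dots, w_r)$ contains none of them.
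Starting from $w_0 = v \in \var(G)$, we see inductively that every $w_j$ occurs in $G$ and that every $\mu(w_j)$ belongs to $G$.
In particular $\ol{w_j}$ occurs in $G$ for $j \ge 1$.
We claim that $\delta^*(G|\ol{w_j}) < \delta(G)$ for some $j \ge 1$; then we take $x_{i+1} := \ol{w_j}$.

Assume the contrary, and consider $1 \le j \le r$.
If $\ol{w_j}$ has degree $1$ in $G$, let $V_j := \es$ and $X_j := \{\mu(w_{j-1})\}$.
Otherwise let $V_j$ be a maximal tight set containing the set given by Lemma \ref{lem:tight}(\ref{t:split}), and let $X_j := \Gamma(V_j)$.
In both cases $|X_j| = |V_j| + 1$, and $X_j$ includes every clause which contains $\ol{w_j}$ or a variable of $V_j$.

By \eqref{eq:sep} we have $w_0 \notin V_j$.
Let $h < j$ be maximal with $w_h \notin V_j$.
The clause $\mu(w_h)$ contains $\ol{w_{h+1}}$, where $h+1 = j$ or $w_{h+1} \in V_j$.
So $\mu(w_h) \in X_j$.
As $w_h$ is not exceptional, it follows that $V_j \cap B = \es$.
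Thus $\mu(V_j) \sse X_j$, and counting gives
\[
  X_j = \mu(V_j) \cup \{\mu(w_h)\}.
\]

Now let $T := \{w_1, \dots, w_r\} \cup V_1 \cup \dots \cup V_r$.
Take an assignment to $\var(G)$ satisfying $S_v \cap G$, and make all variables of $T$ true.
A clause which loses a true literal lies in some $X_j$, and so it is $\mu(w)$ for some $w \in T \cup \{v\}$.
The clause $\mu(v)$ is not in $S_v$, and for $w \in T$ the clause $\mu(w)$ is now satisfied by $w$.
So $S_v \cap G$ is still satisfied.
By \eqref{eq:ext} we obtain a model of $S_v$ making $w_1, \dots, w_r$ true, although the chain is blocked.
\end{proof}

\subsection{Models along a chain}
\label{sec:chains}

That models can be chosen close to an assignment given by a matching is the idea behind \cite{FKS02}.
We need it in the following form.

\begin{lemma}\label{lem:models}
Let $S \sse F$ be satisfiable.
\begin{enumerate}
\item\label{m:cover} $S$ has a model whose false variables are covered by at most $k$ chains.
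\item\label{m:change} For every chain $P$, the set $S$ has a model whose value changes at most $2k+2$ times along $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a model of $S$, and select a true literal in each clause of $S$.
From each clause of $S \cap U$ in turn we start the following walk.
If the selected literal of the current clause is a positive literal $y$, we put $y$ into a set $Y$ and stop.
If it is $\ol w$, and $w$ has been visited by this or an earlier walk, we stop.
Otherwise we visit $w$; we continue with the clause $\mu(w)$ if it belongs to $S$, and else we stop.

The set $\Phi$ of visited variables is covered by at most $k$ chains.
Moreover $|Y| \le k$ and $Y \cap \Phi = \es$.
Consider any set $\Psi \supseteq \Phi$ of variables with $\Psi \cap Y = \es$, such that for every $w \in \Psi \sm \Phi$ the clause $\mu(w)$ contains $\ol{w'}$ for some $w' \in \Psi$.
Making exactly $\Psi$ false gives a model of $S$.
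Indeed, the clauses of $S$ in $U \cup \mu(\Phi)$ are satisfied by their selected literals, those in $\mu(\Psi \sm \Phi)$ by the assumption, and every other clause $\mu(w)$ by $w$.

For Part \ref{m:cover} take $\Psi := \Phi$.
For Part \ref{m:change}, removing $Y$ cuts $P$ into at most $k+1$ pieces.
In each piece which meets $\Phi$, add to $\Phi$ all variables preceding the last element of $\Phi$ in this piece.
The resulting $\Psi$ is as required, and meets $P$ in at most $k+1$ intervals.
\end{proof}

\begin{lemma}\label{lem:chain}
A chain contains at most $2^{O(\log^2 k)}$ cut variables.
\end{lemma}
\begin{proof}
Let $P$ be a chain with $t'$ cut variables.
For a cut variable $v$ on $P$ let $P_v$ be the shortest interval of $P$ which is a blocked chain for $v$.
If there is none, let $P_v$ be the whole part of $P$ from $v$ on.
In both cases some model of $S_v$ makes all inner variables of $P_v$ true.

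Suppose that $P_{v_1}, \dots, P_{v_q}$ have a common variable, where $v_1, \dots, v_q$ appear on $P$ in this order.
For $i < j < q$ the variable $v_j$ is an inner variable of $P_{v_i}$.
So $v_{q-1}, \dots, v_1$ is a 1-sequence, and $q \le 2k^2$ by Lemma \ref{lem:seq}.
Colouring the intervals greedily from left to right, we thus find at least $t'/(2k^2)$ pairwise disjoint ones.
All of them are blocked, except possibly one containing the end of $P$.
Let $Z$ be the set of first variables of the blocked ones.
It suffices to bound $|Z|$.

For $v \in Z$ fix a model $\alpha_v$ of $S_v$ with at most $2k+2$ changes along $P$.
For $T \sse Z$ and $\varepsilon \in \{0,1\}$, let $L_\varepsilon(T)$ be the greatest length of a sequence $v_1, v_2, \dots$ of distinct elements of $T$ such that $\alpha_{v_q}$ has the constant value $\varepsilon$ on $P_{v_p}$ whenever $p < q$.
Such a sequence is an $\varepsilon$-sequence, and so $L_0(T) L_1(T) < 12k^4$.
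Using the product argument of Erd\H{o}s and Hajnal \cite{EH89}, we show by induction on $h \ge 0$:
\begin{equation}\label{eq:ramsey}
  |T| \ge (4k+8)^h \quad\Longrightarrow\quad L_0(T)\, L_1(T) \ge 2^h .
\end{equation}

For $h = 0$ this is clear.
For $h \ge 1$ we may assume $|T| = (4k+8)^h$.
Divide $T$, in the order of $P$, into $2k+4$ groups of equal size.
The intervals $P_v$ of a group span an interval of $P$, and these spans are disjoint.
Each $\alpha_v$ is constant on at least two of the spans, and so on the span of a group not containing $v$.
Assign to each $v \in T$ such a group, together with the value of $\alpha_v$ there.
Some pair $(I, \varepsilon)$ is assigned to all elements of a set $J$ with $|J| \ge (4k+8)^{h-1}$.
The sets $I, J$ are disjoint, and the induction hypothesis applies to both.
A sequence for the value $\varepsilon$ in $I$ can be followed by one in $J$, so $L_\varepsilon(T) \ge L_\varepsilon(I) + L_\varepsilon(J)$.
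Also $L_{1-\varepsilon}(T) \ge \max(L_{1-\varepsilon}(I), L_{1-\varepsilon}(J))$.
Hence $L_0(T) L_1(T) \ge L_0(I) L_1(I) + L_0(J) L_1(J) \ge 2^h$.

From \eqref{eq:ramsey} we get $|Z| < (4k+8)^h$ for $h := \lceil \log(12k^4) \rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
Let $t$ be the number of cut variables, and $t'$ the greatest number of them on one chain.
By Lemma \ref{lem:models}(\ref{m:cover}) every $S_v$ has a model which makes at most $kt'$ cut variables false.
Pick a cut variable $v$, discard it together with the cut variables which are false in this model, and repeat until none is left.
At least $t/(kt'+1)$ variables are picked, and in reverse order they form a 1-sequence.
So $t < 2k^2 (kt'+1)$ by Lemma \ref{lem:seq}, and Lemma \ref{lem:chain} completes the proof.
\end{proof}

\begin{question}\label{que:cut}
Is the number of cut variables polynomial in $k$?
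This would improve Theorem \ref{thm:count} to $2^{O(k \log k)}$.
The only superpolynomial loss in our proof occurs in \eqref{eq:ramsey}.
\end{question}

\subsection{MUSs of deficiency one}

For the MUSs considered as the simplest ones in \cite{KC26}, a different argument removes the logarithms.

\begin{theorem}\label{thm:def1}
A clause-set of maximal deficiency $k \ge 1$ has at most $4^{k-1}$ MUSs of deficiency $1$.
\end{theorem}
\begin{proof}
Call an MU of deficiency $1$ \emph{simple}.
A family is a simple MU iff it is unsatisfiable and matching-lean of deficiency $1$.
So by Lemma \ref{lem:tight}(\ref{t:dp}), singular DP-reduction preserves simple MUs.

In a simple MU $M$ with $n(M) \ge 1$, every clause contains a literal of degree $1$.
This is clear for the two clauses containing the variable from Theorem \ref{thm:ddk}.
For the other clauses it follows by eliminating this variable and using induction.
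Hence at most $2n(M) - c(M) = n(M) - 1$ literals have degree at least $2$ in $M$.

We prove the bound for all families $G$ with $\delta^*(G) \le k$, by induction on $k$ and then on $c(G)$.
For $k = 1$ the only possible MUS is the kernel.
Let $k \ge 2$.
We may assume that $G$ is the union of its simple MUSs.
Then $G$ is matching-lean, and has no clashes and no pure literals.
If $G$ has no variables, then it consists of at most $k \le 4^{k-1}$ empty clauses, and we are done.

Suppose that a literal $x$ occurs only in the clause $r$.
An MUS $M$ contains $r$ iff it contains a side clause.
So $M \mapsto M \sm \{r\}$, as a map on index sets, sends the simple MUSs of $G$ injectively to simple MUSs of $\DP_x(G)$, and induction applies.

Otherwise each of the $2n(G)$ literals has degree at least $2$ in $G$, while in each simple MUS fewer than $n(G)$ literals have degree at least $2$.
By averaging, some literal $x$ has degree at most $1$ in more than half of the simple MUSs.
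Take two clauses $r, s$ of $G$ containing $x$.
More than half of the simple MUSs lie in $G \sm \{r\}$ or in $G \sm \{s\}$, and both families have maximal deficiency at most $k-1$.
So there are at most $2 \cdot 2 \cdot 4^{k-2}$ simple MUSs.
\end{proof}

\section{Describing all unsatisfiable subsets}
\label{sec:labels}

We turn to algorithms.
Szeider \cite{Sze04} decides satisfiability by reducing a formula until splitting on a variable lowers the maximal deficiency in both branches; see also \cite[Section 1.11]{Kul11}.
We follow this scheme, but use only steps which are valid for all subsets of the input simultaneously.
To keep track of the subsets we attach labels to the clauses, as in \cite{BJM13}.

Let $F$ be the input.
Every clause $r$ of a derived family $G$ has a \textbf{label} $\lambda(r) \sse F$.
Initially $\lambda(r) = \{r\}$.
A singular DP-reduction with main clause $r$ replaces $\lambda(s)$ by $\lambda(s) \cup \lambda(r)$ for every side clause $s$.
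No other operation changes labels.

\begin{algorithm}\label{alg:split}
The procedure $\textsc{Split}(G)$ takes a matching-lean labelled family $G$.
The initial call is $\textsc{Split}(\ker F)$.
\begin{enumerate}
\item\label{s:dp} While some literal $x$ occurs in exactly one clause $r$:
\begin{itemize}
\item if $\ol x \in G_r$, call $\textsc{Split}(\ker(G \sm \{r\}))$ and return;
\item otherwise replace $G$ by $\DP_x(G)$.
\end{itemize}
\item\label{s:out} If $\var(G) = \es$, output the set $\{\lambda(r) : r \in G\}$ and return.
\item\label{s:pure} Choose a literal $x$ occurring in $G$.
If $\ol x$ does not occur, call $\textsc{Split}(\ker(G|x))$ and return.
\item\label{s:tight} If $\delta^*(G|y) \ge \delta(G)$ for some $y \in \{x, \ol x\}$, let $H$ be the subfamily of $G$ with the indices of $\ker(G|y)$, call $\textsc{Split}(\ker H)$ and return.
\item\label{s:split} Call $\textsc{Split}(\ker(G|x))$ and $\textsc{Split}(\ker(G|\ol x))$.
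\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:labels}
Let $F$ be a clause-set with $\delta^*(F) = k \ge 1$, and let $\A_1, \dots, \A_p$ be the sets of labels output by Algorithm \ref{alg:split}.
\begin{enumerate}
\item\label{l:unsat} A set $S \sse F$ is unsatisfiable iff for every $i$ there is $A \in \A_i$ with $A \sse S$.
\item\label{l:size} We have $p \le 2^k$ and $|\A_1| + \dots + |\A_p| \le 2^{k-1}$.
\item\label{l:def} Every $A \in \A_1 \cup \dots \cup \A_p$ fulfils $\delta(A) \ge 2-k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tight}(\ref{t:dp}), the reductions in Step \ref{s:dp} keep $G$ matching-lean and preserve its deficiency.
Every recursive call has smaller deficiency.
In Steps \ref{s:dp}, \ref{s:pure} and \ref{s:tight} its argument is a proper subfamily of $G$, and in Step \ref{s:split} the test of Step \ref{s:tight} has failed.
A call of deficiency $0$ has the empty family as its argument, and outputs the empty set.
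A call of deficiency $j \ge 1$ either outputs at most $j \le 2^{j-1}$ labels, or makes at most two recursive calls.
Part \ref{l:size} follows by induction.

For Part \ref{l:unsat} let $G[S]$ be the subfamily of clauses $r$ with $\lambda(r) \sse S$.
For the initial call this is $S \cap \ker F$, which is satisfiable iff $S$ is.
In Step \ref{s:out} all clauses are empty, so $G[S]$ is unsatisfiable iff some output label is contained in $S$.
In Step \ref{s:split}, $G[S]$ is unsatisfiable iff both $(G|x)[S]$ and $(G|\ol x)[S]$ are.
It remains to see that all other operations preserve the satisfiability status of $G[S]$.

For passing to the kernel this is Lemma \ref{lem:kernel}.
It is clear for removing a clause with a clash, and for removing the clauses with a pure literal.
In Step \ref{s:tight} no literal has degree $1$.
So by Lemma \ref{lem:tight}(\ref{t:split}),(\ref{t:sat}), the clauses outside $H$ can be satisfied by variables not occurring in $H$.
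Finally consider a singular DP-reduction with main clause $r$.
If $\lambda(r) \sse S$, then $(\DP_x(G))[S] = \DP_x(G[S])$.
Otherwise $x$ does not occur in $G[S]$, and $(\DP_x(G))[S]$ arises from $G[S]$ by removing the clauses containing $\ol x$.

For Part \ref{l:def} follow one path of the recursion.
Let $W$ be the set of variables split so far in Step \ref{s:split}, and $X$ the set of variables eliminated so far in Step \ref{s:dp}.
For $v \in X$ let $m(v) \in F$ be the index of its main clause.
These indices are distinct, and no longer belong to $G$.
Every current clause $r$ has the following properties:
\begin{enumerate}
\item[(a)] $r \in \lambda(r)$, and $G_r$ consists of those literals occurring in $\lambda(r)$ whose variables are outside $W \cup X$;
\item[(b)] $m(v) \in \lambda(r)$ for every $v \in X \cap \var(\lambda(r))$.
\end{enumerate}
Property (a) is preserved by the definitions of the operations.
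Property (b) is preserved under unions of labels.
It also holds for a newly eliminated variable $v$, since by (a) only the labels of the main and side clauses involve $v$.
For an output label $A$ we obtain $\var(A) \sse W \cup X$ and $c(A) \ge 1 + |X \cap \var(A)|$.
So $\delta(A) \ge 1 - |W|$.
The call which outputs $A$ has deficiency at least $1$, and thus $|W| \le k-1$.
\end{proof}

\begin{example}
Let $F$ consist of $C_1 = \{a,b\}$, $C_2 = \{a, \ol b\}$, $C_3 = \{\ol a, b\}$, $C_4 = \{\ol a, \ol b\}$ and $C_5 = \{a\}$, so that $k = 3$.
Splitting on $a$ and eliminating $b$ in both branches gives $\A_1 = \{\{C_3,C_4\}\}$ and $\A_2 = \{\{C_1,C_2\}, \{C_5\}\}$.
So the MUSs are $\{C_1,C_2,C_3,C_4\}$ and $\{C_3,C_4,C_5\}$.
\end{example}

\section{The complexity of singular DP-reduction}
\label{sec:sdp}

\subsection{The unchecked reduction}

Let $\ell := \ell(F)$.
We store the labelled families of Algorithm \ref{alg:split} in \textbf{compressed form}, as acyclic digraphs whose vertices are clauses of $F$ and literals.
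The vertices without incoming arcs are the \emph{roots}; they are the indices of the current family $G$.
Each literal vertex is \emph{open} or \emph{closed}.
The clause $G_r$ is the set of open literals reachable from $r$, and $\lambda(r)$ is the set of clause vertices reachable from $r$.

Initially there is an arc from each clause to each of its literals, and all literals are open.
The operations are realised as follows.
\begin{itemize}
\item For a subfamily, delete all vertices which are not reachable from the remaining roots.
\item For $G|x$, pass to the subfamily of the roots which do not reach $x$, and close $\ol x$.
\item For $\DP_x(G)$ with main clause $r$, where $G$ is matching-lean, add the arc from $\ol x$ to $r$, and close $x$ and $\ol x$.
\end{itemize}
In the last case the roots reaching $\ol x$ are exactly the side clauses, and there is at least one.
The new arc creates no cycle, because $\ol x \notin G_r$.
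The digraph always has size $O(\ell)$.
The first two operations take time $O(\ell)$, and the third takes constant time.

Two difficulties remain: we have to find the literals of degree $1$, and the test $\ol x \in G_r$ is a reachability query.
For the first we use a merging rule familiar from flow graphs \cite{HU72}, with the technique of processing the smaller half (compare \cite{DST80}).
The queries are postponed, and answered together.

\begin{theorem}\label{thm:sdp}
Let $G$ be a matching-lean family, given in compressed form of size $O(\ell)$.
In time $O(\ell \log \ell)$ we can perform singular DP-reductions until either no literal has degree $1$, or we have found a literal $x$ of degree $1$ whose clause also contains $\ol x$.
The result is given in compressed form.
\end{theorem}
\begin{proof}
\emph{Finding literals of degree $1$.}
For a vertex $u$ let $\rho(u) \ne \es$ be the set of roots which reach $u$.
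We maintain a partition of the vertices into \emph{blocks}, each with a distinguished \emph{head}, such that:
\begin{itemize}
\item every root is a head;
\item every vertex is reachable from the head of its block;
\item every arc entering a block from outside ends in the head.
\end{itemize}
Then $\rho$ is constant on each block.
We start with singleton blocks, and apply the following rule as long as possible.
\begin{quote}
If a head $h$ is not a root, and all its in-neighbours lie in one block $K$, then merge the block of $h$ into $K$, keeping the head of $K$.
\end{quote}
By acyclicity $K$ is not the block of $h$.
The rule preserves the three properties.

When the rule is not applicable, we have $|\rho(u)| = 1$ iff the head of the block of $u$ is a root.
One direction is clear.
If the other fails, let $h$ be the first head in a topological order which is not a root and has $|\rho(h)| = 1$, say $\rho(h) = \{r\}$.
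Every in-neighbour $u$ of $h$ has $\rho(u) = \{r\}$.
The head of its block precedes $h$, and so is $r$.
Thus the rule applies to $h$, a contradiction.

So the literals of degree $1$ are the open literals in blocks headed by roots, and the head is the clause containing the literal.
A reduction adds an arc which ends in a head.
This preserves the three properties, and we resume applying the rule.

\emph{The cost of merging.}
For a vertex $h$ with in-neighbours $u_1, \dots, u_d$, $d \ge 1$, we create the $d-1$ \emph{links} $\{u_j, u_{j+1}\}$.
A counter records how many of them join different blocks, and $h$ is queued for the rule when this counter is zero.
The in-neighbours of a non-root never change.
A root which becomes a main clause gets one in-neighbour, and is queued at once.

Give each vertex the weight $1$ plus the number of links at it; the total weight is $O(\ell)$.
Every vertex stores the name of its block, and every block stores its head.
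For a merge we inspect the links at the vertices of the lighter block, update the counters, and give these vertices the name of the heavier block.
The weight of their block at least doubles, so all merges together take time $O(\ell \log \ell)$.

Each block also keeps a list of its literals not yet inspected, and these lists are concatenated in a merge.
A stack holds the roots whose lists may be nonempty; a root is pushed at the start and whenever its block grows.
A literal taken from the list of a root is either closed already, or is used for a reduction.
This takes total time $O(\ell)$.

\emph{The tests.}
We run the above process on a copy of the digraph, as if the test $\ol x \in G_r$ always had a negative answer, and record the added arcs $(\ol{x_1}, r_1), (\ol{x_2}, r_2), \dots$.
We stop early if a block is to be merged with itself, or if a required vertex $\ol x$ does not exist.
Neither happens while the digraph is acyclic, and the time bound does not depend on acyclicity.

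If the first $i-1$ arcs create no cycle, then they represent correct reductions.
After these reductions $x_i$ has degree $1$, and the $i$-th arc creates a cycle iff $\ol{x_i} \in G_{r_i}$.
By binary search, with $O(\log \ell)$ linear-time tests for acyclicity, we find the first arc creating a cycle, if there is one.
Then we perform the reductions before this arc on the original digraph, or all reductions if there is no such arc.
\end{proof}

For an MU the second outcome of Theorem \ref{thm:sdp} does not occur, since singular DP-reduction of an MU creates no clashes or repetitions, and yields an MU again \cite{KZ13}.
So the full reduction of an MU takes time $O(\ell \log \ell)$, provided the result may be left in compressed form.

\subsection{The checked reduction}

The checked reduction of \cite[Definition 4.1]{KC26} works on clause-sets.
A step fails if there is no side clause, if a side clause clashes with the main clause in a second variable, or if two resolvents are equal.
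A fourth check can fail only if a resolvent includes a clause without the eliminated variable.
A full run ends with a failure, or when no literal has degree $1$.

\begin{theorem}\label{thm:triangle}
From a graph with $e$ edges and no isolated vertices we can compute, in time $O(e)$, a clause-set with the following property.
If the graph has a triangle, then every full run of the checked reduction fails, and otherwise none does.
\end{theorem}
\begin{proof}
For every vertex $a$, with neighbourhood $N(a)$, take variables $v_a, y_a, z_a$ and the clauses
\[
  C_a := \{v_a\} \cup \{y_b : b \in N(a)\}, \qquad
  D_a := \{z_a\} \cup \{\ol{v_b}, \ol{y_b} : b \in N(a)\}.
\]
For each variable $u$ of the form $y_a$ or $z_a$, take a new variable $u'$ and add all four binary clauses over $u, u'$.
These four clauses are never touched, so exactly the variables $v_b$ are available for reduction.

The clause $C_b$ is unchanged until $v_b$ is eliminated.
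This step replaces $\ol{v_b}$ by $\{y_c : c \in N(b)\}$ in the current version of $D_a$, for each $a \in N(b) \ne \es$.
The resolvent contains $z_a$, while every other remaining clause contains a literal which is not in the resolvent.
So the step can fail only through a second clash.
The negative $y$-literals of $D_a$ never change.
Thus the step fails iff $N(a) \cap N(b) \ne \es$ for some $a \in N(b)$, that is, iff $b$ lies in a triangle.
\end{proof}

So an almost linear algorithm for the checked reduction would detect triangles in almost linear time.
This is only a reduction between the two problems; we claim no unconditional lower bound.

\section{Deciding MU and listing all MUSs}
\label{sec:alg}

\begin{lemma}\label{lem:time}
Given a clause-set $F$ of length $\ell$ with $\delta^*(F) = k \ge 1$, together with a maximum matching, Algorithm \ref{alg:split} can be run in time $O(2^k \ell \log \ell)$.
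\end{lemma}
\begin{proof}
Each call receives $G$ in compressed form, together with a maximum matching, stored as pairs of a root and a variable.
Let $j := \delta(G)$.
The matching covers all variables, and leaves $j$ roots unmatched.

Step \ref{s:dp} takes time $O(\ell \log \ell)$ by Theorem \ref{thm:sdp}.
For each reduction, with variable $v$ and main clause $r$, we update the matching in constant time.
We delete the pair containing $v$.
If $v$ was matched to a side clause $s$, and $r$ is matched to a variable $w$, then we match $w$ to $s$ instead, which now contains $w$.
All variables stay covered.

The other steps need a constant number of kernels, of subfamilies and of restrictions of $G$.
There the inherited matching leaves at most $j+1$ roots unmatched.
To find an augmenting path, we search the digraph from all unmatched roots.
On reaching an open literal with a matched variable, the search continues from the partner of this variable.
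Every vertex is visited at most once, so this takes time $O(\ell)$.
The search reaches exactly those roots and variables which are reachable by alternating paths in the family.
If it reaches an unmatched variable, then the search tree yields an augmenting path.
Otherwise the matching is maximum, and the reached roots form the kernel.
So at most $j+2$ searches are needed.

Writing out the labels in Step \ref{s:out} takes $j$ searches.
Hence the time $T(j)$ for calls of deficiency at most $j$ fulfils $T(j) \le 2T(j-1) + O(\ell \log \ell + j\ell)$, with $T(0) = O(\ell)$.
This gives $T(k) = O(2^k \ell \log \ell)$.
\end{proof}

For $S \sse F$ let $\A_i(S) := \{A \in \A_i : A \sse S\}$.
Applying Theorem \ref{thm:labels}(\ref{l:unsat}) to $S$ and to $S \sm \{C\}$, we obtain:
\begin{itemize}
\item $S$ is unsatisfiable iff all sets $\A_i(S)$ are nonempty;
\item in this case $S \sm \{C\}$ is satisfiable iff $C \in \bigcap \A_i(S)$ for some $i$.
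\end{itemize}
So once the labels are known, one pass through them decides whether $S$ is an MU.
If $S$ is unsatisfiable but not minimal, the pass also finds a removable clause.
It takes time $O(2^k \ell)$.

\begin{theorem}\label{thm:decide}
Let $F$ be a clause-set of length $\ell$ with $\delta^*(F) = k \ge 1$.
In time $\tau(\ell) + O(2^k \ell \log \ell)$ we can decide whether $F$ is satisfiable, decide whether $F$ is an MU, and find an MUS if there is one.
For deciding whether $F$ is an MU, the same bound holds under the assumption $\delta(F) = k \ge 1$.
\end{theorem}
\begin{proof}
Compute a maximum matching, which also gives $\delta^*(F)$.
If $\delta^*(F) \ne \delta(F)$, then $F$ is not an MU; so the last assertion follows from the others.
The two decisions are made by Lemma \ref{lem:time} and the test above.

To find an MUS of an unsatisfiable $F$, replace $F$ by its kernel.
If this is not an MU, find a removable clause $C$, and repeat with $\ker(F \sm \{C\})$, updating the matching by augmenting paths.
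The deficiency decreases in every round, and a round of deficiency $j$ takes time $O(2^j \ell \log \ell)$.
Summing over $j \le k$ gives the bound.
\end{proof}

For the enumeration we use that the labels reveal all cut variables.

\begin{theorem}\label{thm:enum}
All MUSs of a clause-set of length $\ell$ and maximal deficiency $k \ge 1$ can be listed, without repetition, in time
\[
  \tau(\ell) + O(2^k \ell \log \ell) + 2^{O(k^2)} \ell .
\]
For fixed $k$ this is $\ell^{1+o(1)}$.
\end{theorem}
\begin{proof}
Compute a maximum matching, and let $F$ be the kernel of the input, with $\mu$ and $U$ as in Section \ref{sec:count}.
Run Algorithm \ref{alg:split}.
Let $Q$ be the union of $U$ and the sets $\mu(\partial A)$ for all output labels $A$.
By \eqref{eq:def} and Theorem \ref{thm:labels}(\ref{l:def}) we have $|\partial A| \le k - \delta(A) \le 2k-2$.
So $|Q| \le k + (2k-2) 2^{k-1} \le k 2^k$.

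Consider an MUS $M$.
The union of the output labels contained in $M$ is unsatisfiable by Theorem \ref{thm:labels}(\ref{l:unsat}), and so it is $M$.
Hence every $v \in \partial M$ occurs in an output label $A \sse M$, and then $v \in \partial A$.
Thus $D(M) \sse Q$.

We run through the $2^{O(k^2)}$ sets $D \sse Q$ with $|D| \le k-1$.
For each we compute $M := \ker(F \sm D)$, by at most $k+1$ searches starting from the matching $\mu$.
We test in time $O(2^k \ell)$ whether $M$ is an MU, and output it if moreover $D = D(M)$.
By Lemma \ref{lem:code} every MUS is output exactly once.
\end{proof}

\begin{question}\label{que:enum}
The factor $2^{O(k^2)}$ exceeds our bound on the number of MUSs, because $Q$ may contain clauses $\mu(v)$ where $v$ is not a cut variable.
Can it be lowered to $2^{O(k \log^2 k)}$?
\end{question}

\section{Summary and outlook}
\label{sec:outlook}

We have shown that the maximal deficiency $k$ alone bounds the number of MUSs, with the maximum lying between $2^{k-1}$ and $2^{O(k \log^2 k)}$ (Section \ref{sec:count}).
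All unsatisfiable subsets are described by at most $2^{k-1}$ labels (Section \ref{sec:labels}).
Singular DP-reduction in compressed form (Section \ref{sec:sdp}) then gave almost linear algorithms, for every fixed $k$, for recognising MUs and for listing all MUSs (Section \ref{sec:alg}).
In particular a smallest MUS, an MUS of least deficiency, and the union of all MUSs are found in almost linear time for fixed $k$.

Questions \ref{que:cut} and \ref{que:enum} concern the dependence on $k$.
The main open problem is the exact number of MUSs, where we expect Example \ref{exp:lower} to be extremal.

\begin{conjecture}\label{con:exact}
A clause-set of maximal deficiency $k \ge 1$ has at most $2^{k-1}$ MUSs.
\end{conjecture}

This holds for $k \le 3$.
Let $g(j)$ be the greatest number of minimal sets $S$ for which $G[S]$ is unsatisfiable, over all calls $\textsc{Split}(G)$ with $\delta(G) \le j$.
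In Step \ref{s:split}, each such set is the union of one minimal set from each branch.
So the proof of Theorem \ref{thm:labels} gives $g(0) = 0$ and $g(j) \le \max(j, g(j-1)^2)$.
Hence $g(1) \le 1$, $g(2) \le 2$ and $g(3) \le 4$.

\begin{thebibliography}{99}

\bibitem{AL86}
R.~Aharoni and N.~Linial.
Minimal non-two-colorable hypergraphs and minimal un\-sat\-is\-fi\-able formulas.
\emph{Journal of Combinatorial Theory, Series A}, 43:196--204, 1986.

\bibitem{BJM13}
A.~Belov, M.~J\"arvisalo and J.~Marques-Silva.
Formula preprocessing in MUS extraction.
In \emph{TACAS 2013}.

\bibitem{BCK23}
J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford.
A deterministic almost-linear time algorithm for minimum-cost flow.
In \emph{FOCS 2023}.

\bibitem{CKL22}
L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva.
Maximum flow and minimum-cost flow in almost-linear time.
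In \emph{FOCS 2022}.

\bibitem{DDK98}
G.~Davydov, I.~Davydova and H.~Kleine B\"uning.
An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF.
\emph{Annals of Mathematics and Artificial Intelligence}, 23:229--245, 1998.

\bibitem{DST80}
P.~J.~Downey, R.~Sethi and R.~E.~Tarjan.
Variations on the common subexpression problem.
\emph{Journal of the ACM}, 27:758--771, 1980.

\bibitem{EH89}
P.~Erd\H{o}s and A.~Hajnal.
Ramsey-type theorems.
\emph{Discrete Applied Mathematics}, 25:37--52, 1989.

\bibitem{FKS02}
H.~Fleischner, O.~Kullmann and S.~Szeider.
Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference.
\emph{Theoretical Computer Science}, 289:503--516, 2002.

\bibitem{HU72}
M.~S.~Hecht and J.~D.~Ullman.
Flow graph reducibility.
\emph{SIAM Journal on Computing}, 1:188--202, 1972.

\bibitem{KB00}
H.~Kleine B\"uning.
On subclasses of minimal unsatisfiable formulas.
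\emph{Discrete Applied Mathematics}, 107:83--98, 2000.

\bibitem{Kul00}
O.~Kullmann.
An application of matroid theory to the SAT problem.
ECCC report TR00-018, 2000.

\bibitem{Kul11}
O.~Kullmann.
Constraint satisfaction problems in clausal form.
arXiv:1103.3693, 2011.

\bibitem{KC26}
O.~Kullmann and E.~Clewer.
Simple minimally unsatisfiable subsets of 2-CNFs.
arXiv:2603.10944, 2026.

\bibitem{KZ13}
O.~Kullmann and X.~Zhao.
On Davis--Putnam reductions for minimally unsatisfiable clause-sets.
\emph{Theoretical Computer Science}, 492:70--87, 2013.

\bibitem{LPMM16}
M.~H.~Liffiton, A.~Previti, A.~Malik and J.~Marques-Silva.
Fast, flexible MUS enumeration.
\emph{Constraints}, 21:223--250, 2016.

\bibitem{PW88}
C.~H.~Papadimitriou and D.~Wolfe.
The complexity of facets resolved.
\emph{Journal of Computer and System Sciences}, 37:2--13, 1988.

\bibitem{PS10}
R.~Pe\~naloza and B.~Sertkaya.
On the complexity of axiom pinpointing in the $\mathcal{EL}$ family of description logics.
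In \emph{KR 2010}.

\bibitem{Sze04}
S.~Szeider.
Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable.
\emph{Journal of Computer and System Sciences}, 69:656--674, 2004.

\end{thebibliography}

\end{document}
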